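# CONVEXITY IN THE KERNEL: A SHORT PROOF OF THE EXACT-FIT BOUNDARY FOR RI-LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the sharp weight threshold for the expected RI-Loss objective. Zero residual is the unique global minimizer up to and including a critical weight, and a saddle beyond it. The existing proof combines a global estimate, a case analysis at the critical weight, and a separate curvature calculation for each surrogate draw. We observe that, apart from a quadratic term in the channel means, the objective is strictly convex in the entries of the residual kernel. One first derivative then gives the threshold, uniqueness, the local expansion, and the saddle. The same convexity identifies every global minimizer above the threshold when the horizon is at least the number of channels minus one.

## 1 INTRODUCTION

A forecast can match its targets exactly and still score worse than a slightly wrong one. This happens in the published RI-Loss helper (Wang et al., 2026), whose kernel auxiliary rewards differences among residual channels. The main theorem of a recent audit (Anonymous, 2026, Proposition 4) determines exactly which auxiliary weights allow it.

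The audit reaches its threshold twice. A chain of inequalities proves optimality below one constant, and a Hessian calculation proves instability above another. The constants agree, and a further argument treats equality.

We obtain all three conclusions by taking the kernel as the variable. A squared distance is the negative logarithm of a Gaussian kernel entry, so the channel-centered part of MSE is strictly convex in these entries. The auxiliary averages exponentials of linear functions of the same entries, so it is convex too. Local and global optimality therefore depend on the sign of the same slope.

The contributions are:

- **The full boundary from one derivative.** We prove the complete theorem, including the critical weight and the fourth-order remainder. The whole argument is Appendix A.1, and it assumes no result of the audit.
- **The minimizers beyond the boundary.** As a separate consequence of convexity, the optimal residual channels form a centered regular simplex whenever the horizon has room for one.

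## 2 The expected objective and its kernels

Fix integers $B,H\ge1$ and $D\ge2$, and put $N=BDH$. A residual $r\in\mathbb R^{B\times D\times H}$ has one row $r_{bi}\in\mathbb R^H$ for each example $b$ and channel $i$. Norms and inner products of arrays are Euclidean, and $\sum_{b,i,j}$ runs over all examples and all ordered pairs of channels. With $C_D=I-\mathbf 1\mathbf 1^\top/D$, the formula $(Cr)_b=C_Dr_b$ defines the orthogonal projection that removes channel means.

**Write the statistic as an inner product.** Let the surrogate rows $U_{bi}$ be independent and uniform on $[0,1]^H$. Define the $B\times D\times D$ arrays

$$K(r)_{bij}=e^{-\|r_{bi}-r_{bj}\|^2},\qquad L_{bij}=e^{-\|U_{bi}-U_{bj}\|^2},\qquad M_b=\frac{C_DL_bC_D}{(D-1)^2}.$$

The helper's statistic is $Z=\sum_b\operatorname{tr}(K(r)_bM_b)=\langle K(r),M\rangle$. For a weight $\lambda\ge0$, the full expected objective is

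$$R(r)=\frac{\|r\|^2}{N}+\lambda\,\mathbb E\,e^{-\langle K(r),M\rangle}.$$

**Fix the constants.** Let $a_H\in(0,1)$ be the common value of $\mathbb E L_{bij}$ for $i\ne j$, and set

$$c_H=\frac{1-a_H}{(D-1)^2},\qquad \lambda_{\rm crit}=\frac1{2Nc_H}=\frac{(D-1)^2}{2BDH(1-a_H)}.$$

## 3 RI-Loss: One slope decides exact-fit optimality

**Proposition 1 (Exact-fit boundary; Anonymous, 2026).** *Let $\lambda\ge0$. If $\lambda\le\lambda_{\rm crit}$, then $R(r)>R(0)$ for all $r\ne0$. If $\lambda>\lambda_{\rm crit}$, then $0$ is a stationary point whose Hessian has eigenvalues of both signs, so it is a saddle and not a minimizer. For every $v$, as $t\to0$,*

$$R(tv)-R(0)=t^2\left(\frac{\|v\|^2}{N}-2\lambda c_H\|Cv\|^2\right)+O(t^4).$$

*At $\lambda=\lambda_{\rm crit}$, the quadratic term vanishes whenever $Cv=v$, although $0$ is still the only global minimizer.*

Exact fit corresponds to the all-ones kernel. From there, off-diagonal entries can only decrease. Decreasing any one of them changes the convex part of the objective at the rate $(1-\lambda/\lambda_{\rm crit})/(2ND)$. The resulting tangent plane is both a strict global lower bound and an approximation with error $O(\|r\|^4)$. Appendix A.1 carries out this argument, and Appendix A.2 covers other kernel scales and batch reductions.

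**The tangent plane replaces the curvature calculation.** The longer half of the audit's proof (its Appendix B.2) is local. It derives a weighted pairwise identity for the random matrix $C_DL_bC_D$, expands $Z$ and then $e^{-Z}$ for a fixed draw, and averages the result. None of these calculations is needed here. The kernel moves quadratically with the residual, so a first derivative in the kernel already contains the residual Hessian.

**The critical weight needs no separate treatment.** Written out term by term, our tangent inequality contains the two scalar exponential bounds that the audit uses for its global estimate. The audit applies both to the auxiliary and then checks strictness in three cases. Here strictness comes from the MSE term and holds for every $\lambda\ge0$.

Table 1: **Steps in the two proofs.** Both use the variance identity, the mean of the surrogate kernel, and the boundedness of that kernel.

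| Conclusion | Audit | Appendix A.1 |
|---|---|---|
| Threshold | Derived globally and again locally | Zero of one slope |
| Global bound | Formula for $\mathbb EZ$ and two inequalities | Tangent plane |
| Uniqueness | Three cases | Strict convexity |
| Expansion and saddle | Weighted identity, two fixed-draw expansions, averaging | The same tangent plane |

## 4 Locating the minimizers beyond the boundary

A saddle does not reveal which residuals the objective prefers. Convexity does, because averaging a kernel over relabelings cannot increase the convex part of the objective. Let $W=\sum_b\operatorname{tr}M_b$.

**Proposition 2 (Regular-simplex minimizers).** *Suppose $\lambda>\lambda_{\rm crit}$ and $H\ge D-1$. The equation*

$$\lambda(1-s)\,\mathbb E[We^{-sW}]=\lambda_{\rm crit}\,\mathbb EW$$

*has exactly one solution $s_*\in(0,1)$. Put $d_*=-\log(1-s_*)$. A residual $r$ globally minimizes $R$ if and only if $Cr=r$ and $\|r_{bi}-r_{bj}\|^2=d_*$ for all $b$ and all $i\ne j$. Every such residual has MSE $(D-1)d_*/(2DH)$.*

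Appendix A.3 gives the proof. The dimension condition holds in the audit's RI experiments with $H=96$ and $D\in\{7,21\}$.

**The predicted error agrees with the reported trajectories.** The audit trains a two-channel bias model with $B=4$, $H=8$, and $\lambda=2\lambda_{\rm crit}$, starting at MSE $5\times10^{-7}$. Replacing $W$ by its mean, about $2.786$, gives $d_*\approx0.196$ and an optimal-to-initial MSE ratio near $1.23\times10^4$. The reported final ratios lie between $1.187\times10^4$ and $1.261\times10^4$. This is an approximate consistency check and plays no part in the proofs.

## 5 Related work

RI-Loss (Wang et al., 2026) combines MSE with a kernel dependence measure, and its helper uses a biased centered-kernel statistic of the kind studied by Gretton et al. (2007). Proposition 1 and its scaled version are due to Anonymous (2026), whose proof is the only earlier one we know. We follow that paper's notation, its calculation of the mean surrogate kernel, and its use of the variance identity.

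Factoring a nonconvex objective through a convex one is an established method. Low-rank semidefinite optimization does this with the linear Gram matrix (Burer & Monteiro, 2003; Journée et al., 2010). Levin et al. (2022) study when second-order conditions in a parametrization imply first-order conditions in its image. Beaglehole et al. (2024) treat kernel entries as free variables in a relaxation of kernel ridge regression. Our observation is that the Gaussian kernel entries make the centered MSE and the RI auxiliary convex simultaneously.

Averaging a convex problem over its symmetries is also standard (Boyd & Vandenberghe, 2004). Regular simplices are known optima of contrastive losses (Graf et al., 2021; Vock et al., 2026), and Proposition 2 is an analogue for unconstrained residuals.

## 6 Scope and conclusion

The exact-fit boundary is a first-order optimality condition for a strictly convex function of the kernel. This explains why the local and global thresholds coincide, and why uniqueness survives when the residual Hessian degenerates.

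The results concern the expected objective in residual space with fixed targets. They do not assert that a given network can realize the simplex minimizers or that training converges to them. We do not determine the minimizers above the threshold when $H<D-1$.

## REFERENCES

Anonymous. Auditing structured forecasting losses: Error correction and exact-fit optimality. Submission to ICLR 2027, 2026.

Daniel Beaglehole, Peter Súkeník, Marco Mondelli, and Mikhail Belkin. Average gradient outer product as a mechanism for deep neural collapse. *arXiv:2402.13728*, 2024.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Samuel Burer and Renato D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2):329–357, 2003.

Florian Graf, Christoph D. Hofer, Marc Niethammer, and Roland Kwitt. Dissecting supervised contrastive learning. *arXiv:2102.08817*, 2021.

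Arthur Gretton, Kenji Fukumizu, Choon H. Teo, Le Song, Bernhard Schölkopf, and Alex J. Smola. A kernel statistical test of independence. In *Advances in Neural Information Processing Systems*, volume 20, 2007.

Michel Journée, Francis Bach, P.-A. Absil, and Rodolphe Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20(5):2327–2351, 2010.

Eitan Levin, Joe Kileel, and Nicolas Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *arXiv:2207.03512*, 2022.

Raphael Vock, Edouard Duchesnay, and Benoit Dufumier. A unified geometric framework for weighted contrastive learning. *arXiv:2605.13943*, 2026.

Jieting Wang, Xiaolei Shang, Feijiang Li, and Furong Peng. RI-Loss: A learnable residual-informed loss for time series forecasting. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 40, pp. 26277–26284, 2026.

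## A RI: convex form, boundary, and minimizers

### A.1 The boundary from a tangent plane

**Proof of Proposition 1.** *Convex form.* Expanding squares gives the variance identity

$$\sum_{b,i,j}\|r_{bi}-r_{bj}\|^2=2D\|Cr\|^2. \tag{1}$$

Each summand equals $-\log K(r)_{bij}$, and $\|r\|^2=\|r-Cr\|^2+\|Cr\|^2$. Hence

$$R(r)=\frac{\|r-Cr\|^2}{N}+F(K(r)),\qquad F(X)=-\frac1{2ND}\sum_{b,i,j}\log X_{bij}+\lambda\,\mathbb E\,e^{-\langle X,M\rangle}. \tag{2}$$

On the set of all arrays with positive entries, $F$ is smooth because $M$ is bounded. It is strictly convex because its first term is strictly convex and its second is convex.

*Slope at exact fit.* Let $K^0=K(0)$, the all-ones array. Since $C_D\mathbf 1=0$ and $\mathbb EL_b=(1-a_H)I+a_H\mathbf 1\mathbf 1^\top$, we have $\langle K^0,M\rangle=0$ for every draw and $\mathbb EM_b=c_HC_D$. For $i\ne j$, therefore,

$$-\frac{\partial F}{\partial X_{bij}}(K^0)=\frac1{2ND}-\frac{\lambda c_H}{D}=\frac{1-\lambda/\lambda_{\rm crit}}{2ND}.$$

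The diagonal entries of $K(r)$ always equal one, so (2) becomes

$$R(r)-R(0)=\frac{\|r-Cr\|^2}{N}+\frac{1-\lambda/\lambda_{\rm crit}}{2ND}\sum_{b,i,j}\bigl(1-K(r)_{bij}\bigr)+\varepsilon(r), \tag{3}$$

where $\varepsilon(r)\ge0$ is the height of $F(K(r))$ above the tangent plane of $F$ at $K^0$. By strict convexity, $\varepsilon(r)=0$ only if $K(r)=K^0$, that is, only if $Cr=0$. By Taylor's theorem, $\varepsilon(r)=O(\|K(r)-K^0\|^2)=O(\|r\|^4)$ as $r\to0$.

*Conclusion.* If $\lambda\le\lambda_{\rm crit}$, all three terms in (3) are nonnegative, and the first and last vanish together only when $r=Cr=0$. Thus $0$ is the unique global minimizer.

For any $\lambda\ge0$, substitute $1-K(r)_{bij}=\|r_{bi}-r_{bj}\|^2+O(\|r\|^4)$ into (3) and use (1):

$$R(r)-R(0)=\frac{\|r-Cr\|^2}{N}+\Bigl(1-\frac{\lambda}{\lambda_{\rm crit}}\Bigr)\frac{\|Cr\|^2}{N}+O(\|r\|^4).$$

With $r=tv$ this is the stated expansion, since $1/(N\lambda_{\rm crit})=2c_H$. There is no linear term. The quadratic term is positive definite on the null space of $C$. On the range of $C$, it is zero at $\lambda_{\rm crit}$ and negative definite above it. These subspaces have dimensions $BH>0$ and $B(D-1)H>0$, so $0$ is a saddle for $\lambda>\lambda_{\rm crit}$. □

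### A.2 Other scales and reductions

The proof uses only three properties of $M$: it is bounded, $\langle K^0,M\rangle=0$, and $\mathbb EM_b=cC_D$ for a constant $c>0$. Its threshold is $1/(2Nc)$.

Now divide the squared distances in $K$ and $L$ by $\sigma>0$ and $\eta>0$, respectively, and divide the statistic by $q>0$. Write $a_H(\eta)$ for the new off-diagonal mean of $L$. The array $M/q$ has the three properties with $c=(1-a_H(\eta))/[q(D-1)^2]$. Substituting $r=\sqrt\sigma\,r'$ and dividing the objective by $\sigma$ restores the unit residual scale, with weight $\lambda/\sigma$. The same classification therefore holds with the audit's general threshold,

$$\lambda_{\rm crit}(\sigma,\eta,q)=\frac{q\sigma(D-1)^2}{2BDH\,(1-a_H(\eta))}.$$

### A.3 Symmetry determines the minimizers

**Proof of Proposition 2.** *Averaging.* Consider the finite group that permutes the examples and permutes the channels within each example. The surrogate rows are iid and $C_D$ commutes with permutation matrices, so this group preserves the law of $M$ and hence the function $F$.

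The group is transitive on triples $(b,i,j)$ with $i\ne j$. The group average of $K(r)$ is therefore the array $K^s$ with blocks $(1-s)\mathbf 1\mathbf 1^\top+sI$, for some $s\in[0,1)$. Strict convexity gives $F(K(r))\ge F(K^s)$, with equality only if $K(r)=K^s$.

*The scalar problem.* We have $\langle K^s,M\rangle=sW$ and $\mathbb EW=B(D-1)c_H$, so $\lambda_{\rm crit}\mathbb EW=B(D-1)/(2N)$. There are $BD(D-1)$ off-diagonal entries, and thus

$$f(s):=F(K^s)=-\lambda_{\rm crit}(\mathbb EW)\log(1-s)+\lambda\,\mathbb Ee^{-sW}.$$

This function is strictly convex on $[0,1)$, tends to infinity as $s\to1$, and has $f'(0)=(\lambda_{\rm crit}-\lambda)\mathbb EW<0$. It therefore has exactly one stationary point $s_*\in(0,1)$, which is its unique minimizer. The condition $f'(s)=0$ is the stated equation. By (2), $R(r)\ge f(s_*)$, with equality exactly when $Cr=r$ and $K(r)=K^{s_*}$. These are the stated conditions on $r$.

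*Attainment.* The rows of $C_D$ sum to zero, have pairwise squared distance $2$, and span a space of dimension $D-1\le H$. Scale them by $\sqrt{d_*/2}$, map their span into $\mathbb R^H$ by a linear isometry, and use the resulting rows in every example. This residual attains the bound. Finally, (1) gives $\|r\|^2=B(D-1)d_*/2$ at every minimizer, and division by $N$ gives its MSE. □
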